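# The Joint Range of Unique Information and Secret Key Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rauh, Banerjee, Olbrich and Jost placed the *unique information* ($UI$) in a chain of inequalities that runs from the one-way secret key rate to the conditional mutual information. They conjectured that it is a lower bound on the two-way rate. We study sources in which Alice has at most $d$ letters and the other two alphabets are finite but unrestricted. Up to an additive $O(\log\log d)$, the joint range of the two key rates, the $UI$, the minimum intrinsic information, the intrinsic information and the conditional mutual information is an explicit polytope. In the same setting, the supremum of the $UI$ over sources with zero two-way rate is $\frac12\log d-\Theta(\log\log d)$.

## I. Introduction

A *source* is a distribution $P$ of a triple $(S,Y,Z)$ on finite alphabets $\mathcal S,\mathcal Y,\mathcal Z$. From $n$ independent samples, Alice receives $S^n$, Bob receives $Y^n$ and Eve receives $Z^n$. Alice and Bob may use private randomness, and they talk over a channel that Eve can read but cannot alter.

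**Definition 1** ([2], [3]). The *two-way secret key rate* $S_\leftrightarrow(S;Y|Z)$ is the supremum of the rates at which Alice and Bob can produce a key such that, as $n\to\infty$, their versions of it differ with vanishing probability, and both its entropy deficit and Eve's information about it are $o(n)$. The *one-way rate* $S_\to(S;Y|Z)$ allows only a single message, sent by Alice.

The unique information $UI(S;Y\backslash Z)$ of Bertschinger et al. [4] measures how far Eve is from being able to simulate Bob's channel. Building on [5]–[8], Rauh, Banerjee, Olbrich and Jost [1, Theorem 7] proved that

$$S_\to\le UI\le B_1\le I_{\downarrow\downarrow}\le I_\downarrow\le I(S;Y|Z).\tag{1}$$

Here $B_1$, $I_{\downarrow\downarrow}$ and $I_\downarrow$ are the minimum intrinsic, reduced intrinsic and intrinsic information, recalled in Section III-A. The two-way rate lies in a parallel chain, with the bound $B_2$ of Gohari and Anantharam [8]:

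$$S_\to\le S_\leftrightarrow\le B_2\le B_1.\tag{2}$$

Conjecture 8 of [1] would join the two chains by the inequality $UI\le S_\leftrightarrow$.

Some gaps in these chains are known. Renner and Wolf [7] showed that $I_\downarrow-S_\leftrightarrow$ is unbounded. Pauwels, Gisin and Renner [10] recently found *bound information*, a source with $B_2=0<I_\downarrow$. Their mechanism, which rests on [8] and [9], is to make Eve less noisy than a variable that renders $S$ and $Y$ conditionally independent. We use the same mechanism. Since the $UI$ lies below $I_\downarrow$, a large intrinsic information does not imply a large $UI$, and we need different sources.

In this paper, we ask which values the quantities in (1) and the two-way rate can take together when $|\mathcal S|\le d$, with no bound on $|\mathcal Y|$ and $|\mathcal Z|$. There is one further elementary constraint,

$$I_\downarrow+I(S;Y|Z)\le\log d+S_\to.\tag{3}$$

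We prove that (1)–(3) are *complete* for the six quantities $S_\to$, $UI$, $S_\leftrightarrow$, $B_1$, $I_\downarrow$ and $I(S;Y|Z)$. Every nonnegative tuple that they allow is attained to within $O(\log\log d)$ (Theorem 10). If $\log(|\mathcal Y||\mathcal Z|)\le d^{o(1)}$, the remaining term $I_{\downarrow\downarrow}$ of (1) agrees with $B_1$ up to $o(\log d)$ (Proposition 11 and Corollary 12).

In particular, the conjecture fails by the largest margin that (3) permits, to first order. At zero two-way rate we also find the order of the next term. For large $d$,

$$\tfrac12\log d-2\log\log d-8\ \le\sup_{|\mathcal S|\le d,\ S_\leftrightarrow=0}UI\ \le\ \tfrac12\log d-\tfrac12\log\log d+3\tag{4}$$

(Theorem 5). The source behind the lower bound has $B_2=0$, so $B_2$ cannot replace $B_1$ in (1). The upper bound comes from an interactive protocol. It shows that a sufficiently large $UI$ does guarantee a key.

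Logarithms are natural, $L:=\log d$, and all implied constants are absolute.

## II. The Unique Information and the Less Noisy Order

Let $\Delta_P$ consist of the distributions $Q$ with $Q_{SY}=P_{SY}$ and $Q_{SZ}=P_{SZ}$. The unique information [4] is

$$UI(S;Y\backslash Z):=\min_{Q\in\Delta_P}I_Q(S;Y|Z)=H(S|Z)-\max_{Q\in\Delta_P}H_Q(S|YZ).\tag{5}$$

### A. Basic properties

We use three properties from [4], which are also listed in [1].

**P.1** (*Blackwell property*). $UI=0$ if $P_{Y|S}$ is a degraded version of $P_{Z|S}$.

**P.2** (*Trivial bounds*). $UI\le\min\{I(S;Y),H(S|Z)\}$.

**P.3** (*Additivity*). The $UI$ of $t$ independent copies of a source is $t$ times that of one copy.

Consider two channels $S\to W$ and $S\to W'$. The first is *less noisy* than the second [11] if $I(U;W)\ge I(U;W')$ for every distribution of $(U,S)$, where $U-S-WW'$ is a Markov chain. For an input distribution $p$ and a function $f:\mathcal S\to\mathbb R$, put

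$$m_W:=\mathbb E\big(f(S)-\mathbb E[f(S)|W]\big)^2 .$$

The following is a form of the criteria of van Dijk [12] and of Makur and Polyanskiy [13]. A proof is in the appendix.

**P.4** (*Estimation criterion*). If $m_W\le m_{W'}$ for all strictly positive $p$ and all $f$, then $W$ is less noisy than $W'$.

### B. A coupling bound for the unique information

Eve can imitate Bob by sampling from $P_{Y|Z}$. Her sample and $S$ have the joint distribution

$$M(s,y):=\sum_zP(z)P(s|z)P(y|z).$$

Even a poor imitation keeps the $UI$ away from $H(S|Z)$. Write $h:=-\log P(S|Z)$.

**Lemma 2.** Suppose $D:=D(M\|P_{SY})<\infty$. Let $\tau>0$ and $\rho:=P(h\ge\tau)>0$. Then

$$H(S|Z)-UI\ge\tau\rho\,e^{-(D+1)/\rho}-1 .$$

*Proof.* Let $R(s,y,z)=P(z)P(s|z)P(y|z)$. On the support of $M$, let $\theta(s,y)=\min\{1,P(s,y)/M(s,y)\}$. The measure $\nu=\theta R$ satisfies $\nu_{SY}\le P_{SY}$ and $\nu_{SZ}\le P_{SZ}$. Therefore

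$$Q(s,y,z)=\nu(s,y,z)+\frac{(P-\nu)(s,y)\,(P-\nu)(s,z)}{(P-\nu)(s)}$$

belongs to $\Delta_P$, where $0/0=0$.

Put $\bar\theta(y,z)=\sum_sP(s|z)\theta(s,y)$, so that $\nu(y,z)=P(y,z)\bar\theta(y,z)$. Conditional entropy is concave and nonnegative, and $\theta\le1$. Hence

$$H_Q(S|YZ)\ge\sum\nu(s,y,z)\log\frac{\nu(y,z)}{\nu(s,y,z)}\ge\mathbb E_R[\theta h]+\mathbb E_P[\bar\theta\log\bar\theta]\ge\mathbb E_R[\theta h]-1 .$$

Since $(\log x)^+\le x$, we have

$$\mathbb E_R\log(1/\theta)=D+\mathbb E_M\big(\log(P_{SY}/M)\big)^+\le D+1.$$

The event $\{h\ge\tau\}$ has probability $\rho$ under $R$. Jensen's inequality, conditionally on this event, gives $\mathbb E_R[\theta h]\ge\tau\rho e^{-(D+1)/\rho}$. Now use (5). ∎

### C. Two channel comparisons

A *random set of density $\beta$* contains each element of $\mathcal S$ independently with probability $\beta$. Let $d$ be a power of two and $\mathcal S=\mathbb F_d$. Fix an additive subgroup $\Gamma$ of size $b\ge2$, and numbers $0<\beta<1$ and $0<\eta\le\frac13$. We define three channels whose outputs are sets containing the input $S$.

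- $T=\{S\}\cup\Pi$, where $\Pi$ is a random set of density $\beta$.
- $K_0=S+A\Gamma$, where $A$ is uniform on $\mathbb F_d\setminus\{0\}$.
- $K=\{S\}$ with probability $3\eta$, and $K=K_0$ otherwise.

We call the possible values of $K_0$ *blocks*. There are at most $d^2$ of them. The channel $K_0$ is a universal hash in the sense of [14]: for $j\ne i$,

$$\Pr(j\in K_0\mid S=i)=\frac{b-1}{d-1}\le\frac bd.\tag{6}$$

**Proposition 3.** If $b/d\le\eta^2\beta$, then $K$ is less noisy than $T$.

The idea is that an observer of $K_0$ can draw her own copy of $\Pi$. It gives her a default estimate, which is nearly as good as the estimate from $T$ on letters of small prior probability. The hash takes care of the other letters.

*Proof.* We verify P.4. Number the letters so that $p_1\ge\dots\ge p_d>0$, and write $p(t)=\sum_{i\in t}p_i$. Let $w=p(\Pi)$. Let $a$ be the $p$-weighted mean of $f$ on $\Pi$, with $a=0$ if $\Pi$ is empty. Call $i$ *light* if $p_i\le\eta w$, and *heavy* otherwise.

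For $i\in t$ we have $\Pr(T=t|S=i)=\Pr(\Pi=t)/\beta$. Thus the posterior given $T$ is $p$ conditioned on the set $T$. When $S=i$, the error of the posterior mean is $f_i-a$ if $i\in\Pi$, and $\frac{w}{w+p_i}(f_i-a)$ otherwise. It follows that

$$\mathbb E\sum_{i\text{ light}}p_i(f_i-a)^2\le(1+\eta)^2m_T.\tag{7}$$

Expanding the posterior variance over pairs of letters also gives

$$
\begin{aligned}
m_T&=\beta\sum_{j<i}p_i(f_i-f_j)^2\,\mathbb E\frac{p_j}{p(\Pi\cup\{i,j\})}\\
&\ge\frac{\beta}{2+1/\eta}\sum_{j<i}p_i(f_i-f_j)^2\Pr(j\text{ heavy}),
\end{aligned}\tag{8}
$$

because $p(\Pi\cup\{i,j\})\le 2p_j+w$.

Now draw $\Pi$ independently of $(S,K_0)$. Estimate $f(S)$ by $f_j$, where $j$ is the first heavy letter in $K_0$, or by $a$ if there is none. Suppose $S=i$ and $K_0$ contains no heavy $j<i$. If $i$ is heavy, the estimate is exact. If $i$ is light, so are all later letters, and the estimate is $a$. By (6)–(8),

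$$
\begin{aligned}
m_{K_0}&\le\mathbb E\sum_{i\text{ light}}p_i(f_i-a)^2+\frac bd\sum_{j<i}p_i(f_i-f_j)^2\Pr(j\text{ heavy})\\
&\le(1+3\eta+3\eta^2)\,m_T .
\end{aligned}
$$

Therefore $m_K=(1-3\eta)m_{K_0}\le m_T$. ∎

The second comparison is approximate. Its input is a set $N\subseteq\mathcal S$. Let $\mu$ be the law of a random set of density $\alpha\in(0,1)$. Let $N'$ keep each element of $N$ independently with probability $\kappa$. Let $\Lambda$ be a $d$-tuple of sets that has $N$ at a uniformly random position and independent samples from $\mu$ elsewhere.

**Lemma 4.** If $d\ge4$ and $\kappa=1/L$, then $I(U;N')\le I(U;\Lambda)+5$ for every distribution of $(U,N)$, where $U-N-N'\Lambda$ is a Markov chain.

The proof is in the appendix.

## III. Bounds on Secret Key Rates

### A. Known bounds

Ahlswede and Csiszár [3] proved that

$$S_\to(S;Y|Z)=\max_{V-U-S-YZ}\ I(U;Y|V)-I(U;Z|V).\tag{9}$$

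The upper bounds in (1) and (2), due to [6]–[8], are

$$
\begin{aligned}
I_\downarrow=I(S;Y\!\downarrow\!Z)&:=\inf_{P_{J|Z}}I(S;Y|J),\\
I_{\downarrow\downarrow}&:=\inf_{P_{U|SYZ}}I(S;Y\!\downarrow\!ZU)+H(U),\\
B_1&:=\inf_{P_{J|SYZ}}I(S;Y|J)+I(SY;J|Z),\\
B_2&:=\inf_{P_{J|SYZ}}I(S;Y|J)+S_\to(SY;J|Z).
\end{aligned}
$$

All auxiliary variables have finite range. Taking $U=S$ and $V$ constant in (9) yields

$$I(S;Y)+H(S|Z)\le H(S)+S_\to.\tag{10}$$

This proves (3), since $I_\downarrow\le I(S;Y)$ and $I(S;Y|Z)\le H(S|Z)$. The same choice with Bob as the sender gives $S_\leftrightarrow\ge I(S;Y)-I(Y;Z)$. Consequently,

$$Y-S-Z\quad\Longrightarrow\quad S_\leftrightarrow=I(S;Y|Z).\tag{11}$$

In a *public mixture* of sources $P_f$, an index $F$ is drawn with probabilities $\lambda_f$. The parties then observe a sample from $P_F$, and all three are told $F$. The next property is checked in the appendix.

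**P.5** (*Public mixtures*). Each of $S_\to$, $UI$, $B_1$, $I_\downarrow$ and $I(S;Y|Z)$ is, for a public mixture, the $\lambda$-average of its values on the components. Moreover,

$$\sum_f\lambda_fS_\leftrightarrow(P_f)\le S_\leftrightarrow\le\sum_f\lambda_fB_2(P_f).$$

### B. The unique information at zero two-way rate

**Theorem 5.** The following hold for all sufficiently large $d$.

(a) Every source with $|\mathcal S|\le d$ and $S_\leftrightarrow=0$ has $UI\le\frac12L-\frac12\log L+3$.

(b) Some source with $|\mathcal S|\le d$ has $S_\leftrightarrow=B_2=0$ and $UI\ge\frac12L-2\log L-8$.

We prove (a) here and (b) in Section III-C. We start from a version of the positivity criterion of Gohari, Günlü and Kramer [9], which extends Maurer's repetition protocol [2]. For completeness, the appendix gives the argument.

**Lemma 6.** Suppose $S_\leftrightarrow=0$. For $s_0,s_1\in\mathcal S$ and $\phi_0,\phi_1:\mathcal Y\to[0,\infty)$, put $q_{ij}(z)=\sum_yP(s_i,y,z)\phi_j(y)$ and $q_{ij}=\sum_zq_{ij}(z)$. Then

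$$\sum_z\sqrt{q_{00}(z)q_{11}(z)}\le\sqrt{q_{01}q_{10}}.\tag{12}$$

Summing suitable instances of (12) shows that Eve's advantage over Bob bounds the error with which she imitates him.

**Proposition 7.** If $S_\leftrightarrow=0$, then $D(M\|P_{SY})\le H(S|Y)-H(S|Z)$.

*Proof.* Let $g:\mathcal S\times\mathcal Y\to(0,\infty)$. Apply Lemma 6 with

$$\phi_0(y)=P(s_0|y)\,g(s_1,y),\qquad\phi_1(y)=P(s_1|y)\,g(s_0,y),$$

and sum over all pairs $(s_0,s_1)$. Both $q_{01}$ and $q_{10}$ sum to $\mathbb E_Pg$. So the right sides of (12) sum to at most $\mathbb E_Pg$.

For the left sides, concavity of the square root gives

$$\sqrt{q_{ii}(z)}\ge\sqrt{P(z)P(s_i|z)}\;\mathbb E\big[\sqrt{\phi_i(Y)}\,\big|\,s_i,z\big].$$

Let $(S_0,Y_0)$ and $(S_1,Y_1)$ be conditionally independent samples from $P_{SY|Z}$ given $Z$. Then

$$
\begin{aligned}
\mathbb E_Pg&\ge\mathbb E\sqrt{\frac{P(S_0|Y_0)\,P(S_1|Y_1)\,g(S_1,Y_0)\,g(S_0,Y_1)}{P(S_0|Z)\,P(S_1|Z)}}\\
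&\ge\exp\big(H(S|Z)-H(S|Y)+\mathbb E_M\log g\big).
\end{aligned}
$$

The last step uses Jensen's inequality and the fact that $(S_1,Y_0)$ and $(S_0,Y_1)$ both have law $M$. The claim follows from the variational formula $D(M\|P_{SY})=\sup_g(\mathbb E_M\log g-\log\mathbb E_Pg)$. ∎

To apply Lemma 2, we also need to know that $h$ is rarely small.

**Lemma 8.** Suppose $|\mathcal S|\le d$, $d\ge2$ and $S_\to=0$. Put $\delta:=L-2\,UI$. Then $P(h<L/4)\le(8\delta+14)/L$.

*Proof.* We work under $Q=P_SP_{Y|S}P_{Z|S}\in\Delta_P$. Let $a=\log\frac{P(Y|S)}{P(Y)}$, $\bar a=\mathbb E[a|S]$ and $\bar h=\mathbb E[h|S]$. The variable

$$\log\frac{Q(S|Y,Z)}{P(S|Z)}=a+\log\frac{P(Y)}{Q(Y|Z)}$$

has mean $I_Q(S;Y|Z)\ge UI$. It is at most $h$, and at most $a+P(Y)/Q(Y|Z)$. The last ratio has mean at most $1$, so $UI\le\mathbb E\min\{a,h\}+1$.

By (10), $\mathbb E(a+h)\le L$. Therefore $\mathbb E|a-h|\le\delta+2$. Conditioning on $(S,Z)$ and then on $S$ gives

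$$\mathbb E|\bar a-\bar h|\le\mathbb E|\bar a-h|\le\delta+2.\tag{13}$$

Fix $s$ with $P(s)>0$. In (9), let $V$ be constant, and let $U$ indicate that $S=s$ and that an independent event of probability $\epsilon$ occurs. The terms of first order in $\epsilon$ give $D(P_{Y|s}\|P_Y)\le D(P_{Z|s}\|P_Z)$. This says that $\bar a+\bar h\le-\log P(S)$. Hence

$$\mathbb E(\bar a+\bar h-L)^+\le\mathbb E\frac1{d\,P(S)}\le1.\tag{14}$$

Now write

$$h-\tfrac L2=(h-\bar a)+\tfrac12(\bar a-\bar h)+\tfrac12(\bar a+\bar h-L).$$

By (13) and (14), $\mathbb E(h-L/2)^+\le(3\delta+7)/2$. Also $\mathbb Eh\ge UI=(L-\delta)/2$. Thus $\mathbb E(L/2-h)^+\le2\delta+\frac72$, and Markov's inequality finishes the proof. ∎

*Proof of Theorem 5(a).* Let $\delta=L-2\,UI$. We may assume $\delta\le\log L$. Put $D=D(M\|P_{SY})$ and $x=H(S|Z)-UI\ge0$. Proposition 7 and P.2 give

$$D+x\le H(S|Y)-UI\le L-I(S;Y)-UI\le\delta .$$

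By Lemma 8, $\rho=P(h\ge L/4)=1-O(\log L/L)$. Since $D\le\log L$, for large $d$ we have $\rho\ge\frac12$ and $(D+1)/\rho\le D+2$. Lemma 2 then yields $1+x\ge\frac L8e^{-D-2}$. Therefore

$$e^\delta\ge e^D(1+x)\ge\frac{L}{8e^2}.$$

So $\delta\ge\log L-5$, which implies the claim. ∎

### C. Sources that separate the bounds

Let $d$ be a large power of two and let $S$ be uniform on $\mathbb F_d$. Let $b$ be the power of two with $\sqrt d/(2L)<b\le\sqrt d/L$. For $\kappa\in\{1,1/L\}$, set

$$\eta=\frac1L,\qquad\beta=\frac{L^2b}{d},\qquad\alpha=\frac{L\beta}{\kappa}\le\frac{L^3}{\sqrt d}.$$

Let $N$ be a random set of density $\alpha$, independent of $S$. Generate $T$ and $K$ from $S$, and $N'$ and $\Lambda$ from $N$, as in Section II-C and with independent randomness. Proposition 3 applies. The number

$$\gamma:=\Pr(i\notin N\mid i\in\Pi\cup N')\le\frac{\beta}{\kappa\alpha}=\frac1L$$

does not depend on $i$.

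Bob's observation is a set $Y$. It agrees with $N$ outside the point $S$, and it contains $S$ with probability $1-\gamma$, as decided by an independent coin. Put $J:=T\cup N'$.

Given $(S,J)$, the events $\{i\in Y\}$ are independent. Their probability is $1-\gamma$ for every $i\in J$, including $i=S$, and is another constant for every $i\notin J$. This conditional law does not depend on $S$, so

$$I(S;Y|J)=0.\tag{15}$$

Since $N'$ is independent of $(S,T)$, it also follows that $P_{Y|S}$ is a degraded version of $P_{T|S}$.

*Proof of Theorem 5(b).* Take $\kappa=1$, so that $N'=N$, and let $Z=(K,N)$. Suppose $(U,V)$ is generated from $(S,Y)$. Conditioning on $(N,V)$ changes the law of $(U,S)$, but it leaves the channels to $T$ and $K$ unchanged. By Proposition 3,

$$
\begin{aligned}
I(U;J|V)&\le I(U;N|V)+I(U;T|NV)\\
&\le I(U;N|V)+I(U;K|NV)=I(U;Z|V).
\end{aligned}
$$

Thus $S_\to(SY;J|Z)=0$, and (15) gives $B_2=0$.

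To bound the $UI$, we show that $Y$ meets every block in few points. Since $\alpha b\le L$, each block $k$ satisfies $\mathbb Ee^{|N\cap k|}\le e^{2L}$. Hence $\Pr(|N\cap k|\ge5L)\le d^{-3}$. Let $\mathcal G$ be the event that $S\in Y$ and that $|Y\cap k|\le6L$ for all blocks $k$. It fails with probability at most $1/L+1/d\le2/L$.

This event depends only on $(S,Y)$, so it has the same probability under every $Q\in\Delta_P$. Under every such $Q$ we also have $S\in K$. On $\mathcal G$, therefore, $S$ is one of at most $6L$ elements of $Y\cap K$. Consequently,

$$H_Q(S|YZ)\le\log2+\log(6L)+2 .$$

Given $Z$, the variable $S$ is uniform on $K$. So $H(S|Z)=(1-3/L)\log b$, and (5) gives

$$\tfrac12L-2\log L-7\le UI\le H(S|Z)\le\tfrac12L.\tag{16}$$

For general $d$, use the largest power of two not exceeding $d$. ∎

Define the *profile* of a source by

$$\mathbf v(P):=\big(S_\to,\ UI,\ S_\leftrightarrow,\ B_1,\ I_\downarrow,\ I(S;Y|Z)\big).$$

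**Proposition 9.** For every large power of two $d$, there are sources $P_1,\dots,P_7$ with $|\mathcal S|\le2d$ whose profiles are $L$ times the following rows, up to $O(\log L)$. Each has $B_2\le S_\leftrightarrow+5$.

| | $S_\to$ | $UI$ | $S_\leftrightarrow$ | $B_1$ | $I_\downarrow$ | $I(S;Y\vert Z)$ |
|---|---|---|---|---|---|---|
| $P_1$ | 0 | ½ | 0 | ½ | ½ | ½ |
| $P_2$ | 0 | ½ | ½ | ½ | ½ | ½ |
| $P_3$ | 0 | 0 | ½ | ½ | ½ | ½ |
| $P_4$ | 0 | 0 | 0 | ½ | ½ | ½ |
| $P_5$ | 0 | 0 | 0 | 0 | ½ | ½ |
| $P_6$ | 0 | 0 | 0 | 0 | 0 | 1 |
| $P_7$ | 1 | 1 | 1 | 1 | 1 | 1 |

*Proof.* In each row, the entries that we do not discuss follow from (1) and (2).

*Source $P_1$.* This is the source of Theorem 5(b). Use $B_2=0$ and (16).

*Source $P_2$.* Take $\kappa=1$ and $Z=K$. The proof of (16) is unchanged. Since $K$ is less noisy than $T$, it is less noisy than $Y$, and so $S_\to=0$. The two-way rate is given by (11).

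*Source $P_3$.* Give Bob and Eve conditionally independent outputs $Y,Z$ of the channel $K_0$. Then $UI=0$ by P.1. By (6),

$$H(S|YZ)\le\log\mathbb E|Y\cap Z|\le\log(1+b^2/d)\le\log2.$$

So (11) gives $S_\leftrightarrow=I(S;Y|Z)=\log b-O(1)$.

*Source $P_4$.* Return to the set $Y$ of (15), now with $\kappa=1/L$, and let $Z=(T,\Lambda)$. Then $UI=0$ by P.1, and

$$I(S;Y|Z)\le H(S|T)\le\log(1+\beta d)=\tfrac12L+O(\log L).$$

If $(U,V)$ is generated from $(S,Y)$, then $UVT-N-N'\Lambda$ is a Markov chain. Lemma 4, applied conditionally on $(T,V)$, gives

$$I(U;J|V)\le I(U;T|V)+I(U;N'|TV)\le I(U;Z|V)+5 .$$

With (15), this shows that $B_2\le5$.

The function $B_1$ is symmetric in $S$ and $Y$. Hence (1) implies $B_1\ge UI(Y;S\backslash Z)$. Let $Q$ agree with $P$ on $(Y,S)$ and on $(Y,Z)$, so that

$$I_Q(Y;S|Z)=D(Q\,\|\,Q_{SZ}P_{Y|Z}).$$

The event $\{S\in Y\}$ has probability $1-\gamma$ under $Q$. Under $Q_{SZ}P_{Y|Z}$, its probability is at most $\sigma:=\mathbb E\max_iP(i\in Y|Z)$.

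Let $X_i$ count the entries of $\Lambda$ that contain $i$. It is binomial with parameters $(d,\alpha)$, so

$$\mathbb E\max_iX_i\le\log\sum_i\mathbb Ee^{X_i}\le L+2\alpha d.$$

Under $P$ and given $Z$, the point $S$ is uniform on $T$ and the position of $N$ in $\Lambda$ is uniform. Also $Y\subseteq N\cup\{S\}$, and $|T|-1$ is binomial with parameters $(d-1,\beta)$. Thus

$$\sigma\le\mathbb E\frac1{|T|}+\frac{\mathbb E\max_iX_i}d\le\frac1{\beta d}+\frac Ld+2\alpha=O\Big(\frac{L^3}{\sqrt d}\Big).$$

Data processing for the event $\{S\in Y\}$ now gives

$$B_1\ge(1-\gamma)\log(1/\sigma)-\log2\ge\tfrac12L-O(\log L).$$

*Source $P_5$.* This is the locking example of Renner and Wolf [7]. Alice and Bob hold $(S,G)$ and $(Y,G)$, where $G$ is a fair bit. If $G=0$, then $S$ and $Y$ are independent and uniform on $\mathbb F_d$, and $Z=S+Y$. If $G=1$, then $S=Y=Z$ is uniform. For any $J$ generated from $Z$,

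$$I(SG;YG|J)\ge I(S;Y|JG)=\tfrac12I(Z;J)+\tfrac12H(Z|J)=\tfrac12L.$$

Moreover, $I(SG;YG|Z)=\frac12L+\log2$. To see that $B_1\le\log2$, let $J$ be a blank symbol if $G=0$, and $J=Z$ if $G=1$.

*Sources $P_6$ and $P_7$.* For $P_6$, let $S$ and $Y$ be independent and uniform, and let $Z=S+Y$. For $P_7$, let $S=Y$ be uniform and let $Z$ be constant. ∎

### D. The joint range

Let $\mathcal R\subset\mathbb R^6$ be the polytope defined by

$$0\le v_1\le\min\{v_2,v_3\},\qquad\max\{v_2,v_3\}\le v_4\le v_5\le v_6,\qquad v_5+v_6\le1+v_1 .$$

**Theorem 10.** Every source with $|\mathcal S|\le d$ has $\mathbf v(P)\in L\cdot\mathcal R$. Conversely, for all sufficiently large $d$ and every $v\in\mathcal R$, there is a source with $|\mathcal S|\le d$ and finite $\mathcal Y,\mathcal Z$ such that

$$\|\mathbf v(P)-Lv\|_\infty=O(\log\log d).$$

*Proof.* The first statement is (1)–(3). For the second, let $m=\min\{v_2,v_3\}$ and

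$$
\begin{gathered}
\lambda_1=2(v_2-m),\qquad\lambda_2=2(m-v_1),\qquad\lambda_3=2(v_3-m),\\
\lambda_4=2(v_4-\max\{v_2,v_3\}),\qquad\lambda_5=2(v_5-v_4),\qquad\lambda_6=v_6-v_5,\qquad\lambda_7=v_1 .
\end{gathered}
$$

These weights are nonnegative, and their sum is $v_5+v_6-v_1\le1$. The corresponding combination of the rows in Proposition 9 is $v$.

Construct $P_1,\dots,P_7$ for a power of two $d'\in(d/18,d/9]$. Form their public mixture with these weights, and put the remaining weight on a constant source. Alice then has at most $8d'+1\le d$ letters. Since $\log d'=L-O(1)$, the claim follows from P.5 and Proposition 9. ∎

The reduced intrinsic information is the only term of (1) that is missing from the profile. The inequality $B_1\le I_{\downarrow\downarrow}$ can nearly be reversed, as we show in the appendix using the strong functional representation lemma of Li and El Gamal [15].

**Proposition 11.** Every source satisfies $I_{\downarrow\downarrow}\le B_1+3\log(1+H(SYZ))+O(1)$.

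**Corollary 12.** Consider all sequences of sources with $|\mathcal S|\to\infty$ and $\log\log(|\mathcal S||\mathcal Y||\mathcal Z|)=o(\log|\mathcal S|)$. The limit points of $(\mathbf v(P),I_{\downarrow\downarrow})/\log|\mathcal S|$ along these sequences are exactly the points $(v,v_4)$ with $v\in\mathcal R$.

*Proof.* By Theorem 10 and Proposition 11, every limit point has this form.

For the converse, let $d$ run through the powers of two, and put $t=d$. Replace each of $P_1,\dots,P_4$ by $t$ independent copies, and construct $P_5,P_6,P_7$ over $\mathbb F_{d^t}$. The first four rows of the table were derived from (1), (2), bounds on

$$S_\to,\quad S_\leftrightarrow,\quad UI(S;Y\backslash Z),\quad UI(Y;S\backslash Z),\quad I(S;Y|Z),$$

and upper bounds on $B_2$. Taking $t$ copies multiplies the five displayed quantities by $t$, by Definition 1 and P.3. It multiplies $B_2$ by at most $t$, since one can use $t$ copies of $J$.

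The table therefore holds with scale $tL$ and error $O(t\log L)$, and $B_2\le S_\leftrightarrow+5t$ in each row. The mixture with the weights above has $\log|\mathcal S|=tL+O(1)$, and its normalized profile tends to $v$. Finally, $\log(|\mathcal S||\mathcal Y||\mathcal Z|)=O(td^2)$. So the growth condition holds, and Proposition 11 gives the last coordinate. ∎

**Remark 13** (No bound on the alphabets). Over all finite sources, the range of $(S_\to,UI,S_\leftrightarrow)$ is exactly $\{(x,y,z):0\le x\le\min\{y,z\}\}$. Indeed, $P_7$, $P_1$ and $P_3$ give arbitrarily large exact multiples of $(1,1,1)$, $(0,1,0)$ and $(0,0,1)$. All three have $B_2=S_\leftrightarrow$, so P.5 evaluates their mixtures with a constant source exactly.

## IV. Conclusion

When only Alice's alphabet is bounded, (1)–(3) describe the joint range of the six quantities in the profile up to $O(\log\log d)$. A source with zero two-way rate can have unique information $\frac12\log d-O(\log\log d)$, and a loss of order $\log\log d$ is unavoidable.

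Three questions are not settled here. The coefficient of $\log\log d$ in (4) is only located between $\frac12$ and $2$. Our list sources give Bob an exponentially large alphabet, and we do not know the range when $|\mathcal Y|\le d$ as well. Finally, we have not determined how far $B_2$ can lie above $S_\leftrightarrow$.

## Appendix

*Proof of P.4.* Every line through a strictly positive $p$ has the form $p_i(1+tf_i)$ with $\mathbb Ef(S)=0$. Along this line, the second derivative of $I(S;W)$ at $t=0$ is

$$-\mathbb E\big(\mathbb E[f(S)|W]\big)^2=m_W-\mathbb Ef(S)^2.$$

Hence $\psi(p)=I(S;W)-I(S;W')$ is concave on the open simplex, and by continuity on the closed simplex. Therefore

$$I(U;W)-I(U;W')=\psi(P_S)-\mathbb E\,\psi(P_{S|U})\ge0.\qquad∎$$

*Proof of Lemma 4.* For a law $q$ of $N$, let $q'$ be the resulting law of $N'$. We first recall the Shearer-type inequality

$$D(q'\|\mu')\le\kappa D(q\|\mu).\tag{17}$$

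View $N$ as a binary vector, and expand $D(q\|\mu)=\sum_iD_i$ by the chain rule. Since $\mu$ is a product measure, the chain rule and convexity give $D(q_\xi\|\mu_\xi)\le\sum_{i\in\xi}D_i$ for the marginals on any set $\xi$ of coordinates. Now $N'=N\cap\xi$ for an independent random set $\xi$ of density $\kappa$. Averaging over $\xi$ and applying data processing proves (17).

Let $q$ be the actual law of $N$, and let $\mathcal A=\{x:q(x)>d^2\mu(x)\}$. Let $G$ be the indicator of $N\in\mathcal A$. A subscript $g$ denotes conditioning on $G=g$, and values of probability zero are omitted. Conditioning on $G$ changes each of $I(U;N')$ and $I(U;\Lambda)$ by at most $\log2$. Moreover,

$$I_g(U;N)\le I_g(U;\Lambda)+H_g(N|\Lambda),\qquad H_g(N|\Lambda)\le L.\tag{18}$$

Suppose $G=1$. Since $\mu(\mathcal A)\le d^{-2}$, with probability at least $1-1/d$ the set $N$ is the only entry of $\Lambda$ in $\mathcal A$. Thus $H_1(N|\Lambda)\le L/d\le1$, and $I_1(U;N')\le I_1(U;\Lambda)+1$.

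Suppose $G=0$, and let $\pi=\Pr(G=0)$. Then $D(q_0\|\mu)\le2L+\log(1/\pi)$. Apply (17) to the conditional laws of $N$ given $U$, and then use (18):

$$I_0(U;N')\le\kappa\big(I_0(U;N)+D(q_0\|\mu)\big)\le I_0(U;\Lambda)+3+\log(1/\pi).$$

Averaging over $G$ gives $I(U;N')-I(U;\Lambda)\le2\log2+3+\pi\log(1/\pi)<5$. ∎

*Proof of P.5.* The claim is immediate for the conditional mutual information. Under every $Q\in\Delta_P$ the three copies of $F$ agree, so the minimization in (5) splits over the components.

Running a separate protocol on each component proves the lower bounds on both key rates. The upper bound on $S_\to$ follows from (9), since

$$I(U;YF|V)-I(U;ZF|V)=I(U;Y|VF)-I(U;Z|VF).$$

For $I_\downarrow$, $B_1$ and $B_2$, choose an auxiliary variable $J_f$ for each component and put $J=(F,J_F)$. This shows that each is at most its average. For $B_2$ we use here the formula just proved for $S_\to$. The reverse inequalities for $I_\downarrow$ and $B_1$ follow from

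$$I(SF;YF|J)\ge I(S;Y|JF),\qquad I(SYF;J|ZF)=I(SY;J|ZF).\qquad∎$$

*Proof of Lemma 6.* If $s_0=s_1$, then (12) is the Cauchy–Schwarz inequality. Otherwise, rescale so that $\phi_0+\phi_1\le1$. Suppose that the left side $\Phi$ of (12) exceeds the right side.

Alice labels the letter $s_i$ by $i$. Bob labels $Y$ by $j$ with probability $\phi_j(Y)$. In all other cases the label is blank. On a run of $2m$ samples, each party announces whether their string of labels belongs to $\{0^m1^m,1^m0^m\}$. If both do, the run is accepted and the two strings define bits $G$ and $G'$. Let $\pi>0$ be the probability of acceptance.

The probability of acceptance with $G\ne G'$ is $2(q_{01}q_{10})^m$. Fano's inequality gives

$$\pi H(G|G',\text{accept})\le(q_{01}q_{10})^me^{o(m)}.$$

The probability of acceptance together with a wrong guess of $G$ by Eve is at least

$$\sum_{z^{2m}}\min\big\{q_{00}^{\otimes m}\otimes q_{11}^{\otimes m},\ q_{11}^{\otimes m}\otimes q_{00}^{\otimes m}\big\}(z^{2m})=\Phi^{2m}e^{-o(m)}.$$

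The equality is Chernoff's theorem for the measures $q_{00}\otimes q_{11}$ and $q_{11}\otimes q_{00}$ on $\mathcal Z^2$. By convexity and symmetry, the optimal Chernoff parameter is $\frac12$.

The entropy of a bit is at least its smaller probability, so $\pi H(G|Z^{2m},\text{accept})\ge\Phi^{2m}e^{-o(m)}$. For large $m$, Eve's uncertainty about $G$ therefore exceeds Bob's. By (9), the accepted runs yield a positive key rate, a contradiction. ∎

*Proof of Proposition 11.* Write $X=(S,Y,Z)$ and fix $J$. By [15, Theorem 1], there is a finite variable $W$, independent of $X$, such that $J$ is a function of $(X,W)$ and

$$\omega:=I(X;W|J)\le\log(1+I(X;J))+O(1)\le\log(1+H(X))+O(1).$$

The chain rule gives

$$I(S;Y|JW)\le I(S;Y|J)+\omega,\qquad H(J|ZW)=I(SY;JW|Z)\le I(SY;J|Z)+\omega .$$

Fixing a suitable value of $W$ thus yields a function $\tilde J$ of $X$ with

$$I(S;Y|\tilde J)+H(\tilde J|Z)\le I(S;Y|J)+I(SY;J|Z)+2\omega .$$

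Let $U$ be the rank of $\tilde J$ when its values are ordered by decreasing conditional probability given $Z$. Then $U\le1/P(\tilde J|Z)$, so $\mathbb E\log U\le H(\tilde J|Z)\le H(X)$. Every positive integer variable satisfies

$$H(U)\le\mathbb E\log U+\log(1+\mathbb E\log U)+O(1)$$

(see [15, Appendix B]). Since $\tilde J$ is a function of $(Z,U)$, we have $I_{\downarrow\downarrow}\le I(S;Y|\tilde J)+H(U)$. Combine these bounds and take the infimum over $J$. ∎

## References

[1] J. Rauh, P. K. Banerjee, E. Olbrich and J. Jost, "Unique information and secret key decompositions," arXiv:1901.08007, 2019.

[2] U. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[3] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography. Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[4] N. Bertschinger, J. Rauh, E. Olbrich, J. Jost and N. Ay, "Quantifying unique information," *Entropy*, vol. 16, 2014.

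[5] P. K. Banerjee, E. Olbrich, J. Jost and J. Rauh, "Unique informations and deficiencies," arXiv:1807.05103, 2018.

[6] U. Maurer and S. Wolf, "Unconditionally secure key agreement and the intrinsic conditional information," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[7] R. Renner and S. Wolf, "New bounds in secret-key agreement: The gap between formation and secrecy extraction," in *Proc. EUROCRYPT*, 2003.

[8] A. A. Gohari and V. Anantharam, "Information-theoretic key agreement of multiple terminals. Part I," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[9] A. Gohari, O. Günlü and G. Kramer, "Coding for positive rate in the source model key agreement problem," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[10] J. Pauwels, N. Gisin and R. Renner, "Bipartite bound information exists," arXiv:2607.25838, 2026.

[11] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977.

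[12] M. van Dijk, "On a special class of broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[13] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[14] J. L. Carter and M. N. Wegman, "Universal classes of hash functions," *J. Comput. Syst. Sci.*, vol. 18, 1979.

[15] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.
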